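# Feature Learning Limits Can Be Closed in Function Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Hu proved that the infinite-width limit of a nontrivial stable parametrization either learns features or follows kernel gradient descent. They also argued informally for a stronger dichotomy: only in the kernel case does the current network function determine the next one, so that no nonlinear dynamics in function space is an infinite-width limit. We show that this strengthening fails in their basic example, the Maximal Update ($\mu$P) limit of a 1-hidden-layer tanh network. With scalar inputs in $[-1,1]$, logistic loss and learning rate 1, this limit obeys a closed nonlinear dynamics in function space, for every training sequence and for all time.

The reason is that the limiting function remembers how it was trained. In any input dimension, under an explicit bound on the step sizes, it determines every minibatch, every error signal, and their order. More generally, the functions produced by different training histories are linearly independent, apart from one sign symmetry. The data need not be generic. The proof turns a relation between these Gaussian integrals into a finite relation between exponentials, and rules that out with the Ax–Schanuel theorem.

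## 1 Introduction

A kernel limit can be trained without looking inside the network. If $\chi_t$ is the loss derivative on the input $\xi_t$, then

$$f_{t+1}=f_t-\eta\chi_tK(\cdot,\xi_t).$$

The Dynamical Dichotomy of Yang and Hu [15, Corollary 3.9] says that feature learning limits never satisfy such an equation. Their Remarks 3.11 and 3.12 propose to go further. They suggest that in a feature learning limit the function $f_t$ cannot determine its own evolution, and conclude that no function space dynamics nonlinear in $\chi_t$ is an infinite-width limit. Their supporting example uses relu and a very large learning rate. We examine this proposal for tanh, one of the two activations for which the dichotomy was stated.

**Training Histories.** An SGD step is specified by its inputs $\xi$ and their coefficients $a=-\eta\chi$. We call the ordered list of steps the *history*. A kernel limit retains only the total coefficient of each input. In the $\mu$P limit the function is an average over a continuum of neurons, and one might expect the averaging to discard most of the history too. We show that it discards none of it, provided the history satisfies a step size condition that we call *tameness*.

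> *In the $\mu$P limit of a 1-hidden-layer tanh network, two different tame histories produce functions that differ at almost every input.*

**A Nonlinear Dynamics in Function Space.** The function therefore determines the distribution of the neurons, and with it the result of any further step. The resulting update rule is not polynomial in $\chi_t$, of any degree. So Dynamical Dichotomy cannot be improved to a dichotomy about whether the function is a sufficient state.

**Key Theoretical Idea: Saturated Neurons.** The function determines a Laplace transform of the neuron distribution. At large arguments, this transform is dominated by neurons that are saturated on every training input. These neurons move very little, and their motion can be expanded to all orders. The expansion gives exact identities between iterated exponentials. The displacement of a neuron is an affine function of its initial readout weight once its activations are given, and this is exactly what is needed to apply Ax's theorem to those identities.

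**Our Contributions**

1. We prove that limit functions of tame histories are linearly independent up to sign (Theorem 3.4), so that each one determines its history (Corollary 3.5).
2. We show that a constant learning rate keeps histories tame for arbitrarily long training, on bounded scalar inputs or on any finite dataset, when the loss derivative is bounded (Proposition 3.3).
3. We obtain a closed, nonpolynomial function space dynamics that is a feature learning limit (Theorem 3.6).
4. We show that closure fails in another feature learning parametrization of the same network (Remark 3.9). The classification of [15] thus does not decide it.

## 2 Related Works

**State Variables for Feature Learning.** For one hidden layer, the $\mu$P limit is the discrete-time mean field limit [6, 12], whose state is the distribution of neurons. Other descriptions supplement the function with a hierarchy of kernels [10] or with two-time kernels [4]. Recent function space treatments also start from the position that the function does not close on itself [16]. In our setting, all these additional variables are determined by the function on any open set of inputs. Chen, Yang, Zhao and Gu [5] prove that the features of different training inputs remain linearly independent in the $\mu$P limit. Our independence theorem instead compares the outputs of different training runs.

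**Recovering Training Data.** Haim et al. [8] reconstruct training examples from weights. The closest infinite-width theorem we know is that of Loo et al. [11, Theorem 1]: in the neural tangent limit, the change in parameters determines a training set on the sphere. That result uses a fixed kernel and recovers an unordered set. Work on forging [14, 2] asks whether different minibatches can explain the same change in weights. We observe no weights and no intermediate checkpoints, and we identify the ordered history in a limit where features move.

**Identifiability.** Sussmann [13] and Fefferman [7] recover the weights of a finite tanh network from its function. We borrow Fefferman's idea of separating tanh units by their complex poles. It does not apply directly at infinite width, where individual units have been integrated out. Our result is also analogous to the theorem of Hambly and Lyons [9] that a path is determined by its signature up to tree-like pieces. Here even a step followed by its negative leaves a trace. Besides the limit formula of [15], the one substantial result we use without proof is Ax's theorem [1].

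## 3 Feature Learning vs the Function Space Picture

**Notation and Setup.** Throughout, $\phi=\tanh$. The width-$n$ network is $\xi\mapsto\frac1n\sum_{\alpha=1}^n v_\alpha\phi(u_\alpha\cdot\xi)$, initialized with independent $u_\alpha\sim\mathcal N(0,I_d)$ and $v_\alpha\sim\mathcal N(0,\sigma^2)$. We assume $\sigma>0$; the default in [15] is $\sigma=1$.

In $\mu$P, an SGD step moves each neuron by

$$u_{t+1}=u_t+v_t\sum_{(\xi,a)\in\mathcal B_t}a\,\phi'(\xi\cdot u_t)\,\xi,\qquad v_{t+1}=v_t+\sum_{(\xi,a)\in\mathcal B_t}a\,\phi(\xi\cdot u_t).\tag{1}$$

An example $(\xi,y)$ contributes the coefficient $a=-\eta\mathcal L'(f_t(\xi),y)$, divided by the minibatch size. Since $\phi$ is odd, $(\xi,a)$ and $(-\xi,-a)$ have the same effect. We identify them, merge equal inputs within a step, and discard terms and steps that do nothing.

**Definition 3.1.** A *batch* is a finite nonempty set of pairs $(\xi,a)$ with $\xi\ne0$, $a\neq0$ and inputs distinct up to sign, where $(\xi,a)$ is identified with $(-\xi,-a)$. A *history* is a finite sequence $H=(\mathcal B_0,\dots,\mathcal B_{T-1})$ of batches. Let $(U,V)=(u_T,v_T)$ be the result of (1) started from $(u,v)$, and put

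$$f_H(\xi)=\mathbb E\,[V\phi(U\cdot\xi)],\qquad (u,v)\sim\mathcal N(0,I_d)\otimes\mathcal N(0,\sigma^2).$$

By [15, Theorems 6.1 and 7.4], when $\mathcal L'$ is continuous the network output converges almost surely to $f_H(\xi)$, where the coefficients in $H$ are computed from the limiting outputs. From now on $f_t$ denotes this limit after $t$ steps.

The empty history gives $f=0$. Write $-H$ for $H$ with every coefficient negated. The substitution $v\mapsto-v$ shows that $f_{-H}=-f_H$.

### 3.1 A Motivating Example

Take $d=1$, batch size 1, positive coefficients $a_t$, and positive inputs $\xi_t$ that are linearly independent over $\mathbb Q$. For a neuron with large $u$, the numbers $x_t=e^{-2\xi_tu}$ are small. Put $\alpha_t=\sum_{s<t}a_s$. To first order in the $x_t$, the update (1) gives

$$\mathbb E_vV\approx\alpha_T-2\sum_ta_tx_t,\qquad \mathbb E_v[V(U-u)]\approx4\sum_ta_t\xi_t(\sigma^2+\alpha_t\alpha_T)x_t .$$

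The first expansion shows the inputs and their coefficients. The second shows the partial sums $\alpha_t$, and sorting these gives the training order. Lemma A.1 proves that $f_H$ determines such expansions to all orders.

In general, inputs repeat, different products of the $x_t$ coincide, and coefficients cancel. First-order terms then do not suffice, which is why we need a transcendence argument.

### 3.2 Main Results

**Tame Histories.** We need the neurons that end far from the origin to be mostly those that started there.

**Definition 3.2.** A history is *tame* if there are $\theta<\sigma^{-2}$ and $C<\infty$ such that $|U|^2\le|u|^2+\theta v^2+C$ for all $(u,v)$.

**Proposition 3.3.** Let $\kappa_t=\sum_{(\xi,a)\in\mathcal B_t}|a||\xi|$. Each of the following conditions implies that $H$ is tame.

1. $\sigma^2\sum_t\kappa_t^2<1$.
2. $d=1$ and $\sigma\max_t\kappa_t<1$.
3. The inputs lie in a finite set $\mathcal X$ and $\sigma C_{\mathcal X}\max_t\kappa_t<1$, where $C_{\mathcal X}$ is a constant depending only on $\mathcal X$.

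Conditions 2 and 3 do not restrict the number of steps.

**The Function Determines the History.** Our main theorem is the following.

**Theorem 3.4 (Independence of Histories).** Let $H_1,\dots,H_m$ be nonempty tame histories with $H_j\ne\pm H_k$ for $j\ne k$. Then every nontrivial real linear combination of $f_{H_1},\dots,f_{H_m}$ is nonzero at Lebesgue-almost every $\xi\in\mathbb R^d$.

The histories may have different lengths, batch sizes and datasets. Inputs may be repeated, parallel or orthogonal.

**Corollary 3.5.** If $H\ne H'$ are tame, then $f_H(\xi)\ne f_{H'}(\xi)$ for almost every $\xi$. In particular, a tame history is determined by its function on any nonempty open set.

So tame training never returns to an earlier function. Theorem 3.4 also shows that an average of two or more such functions, nonzero and distinct up to sign, is never the result of one tame run. A kernel limit can do both, by negating or averaging coefficients.

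**Closure in Function Space.** For a tame $H$ and a batch $\mathcal B$, let $H\mathcal B$ be $H$ followed by $\mathcal B$. By Corollary 3.5, the rule

$$\Phi(f_H,\mathcal B)=f_{H\mathcal B}$$

is well defined. A step that does nothing leaves $f_H$ fixed.

**Theorem 3.6 (A Nonlinear Function Space Limit).** Take $\sigma=1$, batch size 1, labels $\pm1$, and the logistic loss $\mathcal L(f,y)=\log(1+e^{-yf})$. Suppose that either

- the inputs lie in $[-1,1]\subset\mathbb R$ and $0<\eta\le1$, or
- the inputs lie in a finite set $\mathcal X\subset\mathbb R^d$ and $0<\eta\le\eta_0(\mathcal X)$, for a suitable $\eta_0(\mathcal X)>0$.

Then, for every training sequence and every $t\geq 0$,

$$f_{t+1}=\Phi\big(f_t,\{(\xi_t,-\eta\chi_t)\}\big),\qquad\chi_t=\mathcal L'(f_t(\xi_t),y_t).\tag{2}$$

Moreover:

1. On the triples $(f_t,\xi_t,y_t)$ that arise before any fixed time, the right side of (2) is continuous. Here functions carry the uniform norm on the unit ball.
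2. The rule is nonpolynomial at every state. For every tame $H$ and $\xi\ne0$, there is no finite list of functions $K_0,\dots,K_p$ with $\Phi(f_H,\{(\xi,a)\})=\sum_ka^kK_k$ for all small $a>0$.

The first case with $\eta=1$ is an instance of the limit displayed in [15, Theorem 6.1].

**Finite Width and Large Steps.** We record two further consequences.

**Corollary 3.7.** Fix finitely many training routines of finite length whose histories are tame and distinct. For almost every $\xi$, the single output at $\xi$ of a trained width-$n$ network identifies which routine was used, almost surely for all large $n$. The decoder does not need the initial weights.

For example, the routines could be all orderings of a dataset in the setting of Theorem 3.6, with nonzero inputs that are distinct up to sign.

**Corollary 3.8.** Fix nonempty histories $H_1,\dots,H_m$, distinct up to sign, with coefficients of any size. Their functions are linearly independent for every $\sigma$ outside a discrete subset of $(0,\infty)$.

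**Remark 3.9 (The Random Readout Is Needed).** Raising the readout exponent $b_2$ of $\mu$P above $1/2$ gives another nontrivial stable feature learning parametrization. Its limit is (1) with $\sigma=0$.

In this limit, apply $(\xi,a)$ and then $(\xi,-a)$, where $0<|a||\xi|<1$. Square loss with suitable labels realizes these coefficients. With $h=\xi\cdot u$, we get

$$V=0,\qquad \xi\cdot U=h-a^2|\xi|^2\phi(h)\phi'(h).$$

The function has returned to zero, but $|\xi\cdot U|<|h|$ whenever $h\neq0$. A further step $(\xi,a')$ produces the output $a'\,\mathbb E\phi(\xi\cdot U)^2$ at $\xi$. From initialization, the same step produces the different output $a'\,\mathbb E\phi(h)^2$. So for this parametrization the argument of [15, Remark 3.11] does go through, even with arbitrarily small steps.

## 4 Conclusion

A feature learning limit can have a closed dynamics in function space, because its function can encode the whole of its training. Dynamical Dichotomy excludes kernel gradient descent for such a limit, and it cannot be extended to exclude nonlinear function space dynamics as well.

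Our results concern exact identifiability. We give no efficient decoder and no bound on the precision or width that decoding requires. We also leave open whether Theorem 3.4 holds for arbitrarily large steps at a prescribed $\sigma$, and whether it holds with more than one hidden layer.

## A Proofs of Main Results

**Organization.** Section A.1 proves Proposition 3.3. Sections A.2–A.4 prove Theorem 3.4 by contradiction: a relation between functions gives one between moments, then one between finitely many exponentials, and the last is impossible. Section A.5 deduces the remaining statements.

**Notation.** An *event* $i$ of a history is a pair $(\xi_i,a_i)$ together with its time $t(i)$. We write $k\prec i$ if $t(k)<t(i)$. The *preactivation* of event $i$ is $h_i=\xi_i\cdot u_{t(i)}$, and we put $\phi_i=\phi(h_i)$ and $\phi_i'=\phi'(h_i)$.

Let $\Delta_t=u_t-u$ and $\langle v\rangle=1+|v|$. Positive constants $C,\rho$ may depend on the histories and may change from line to line. By (1),

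$$|v_t-v|\le C,\qquad|\Delta_t|\le C\langle v\rangle.\tag{3}$$

### A.1 Small Steps Imply Tameness

*Proof of Proposition 3.3.* The function $h\phi'(h)$ is bounded, so (1) gives

$$|u_{t+1}|^2\le|u_t|^2+|u_{t+1}-u_t|^2+C\langle v\rangle.\tag{4}$$

It therefore suffices to show that

$$\theta_0:=\limsup_{|v|\to\infty}\ \sup_u\ v^{-2}\sum_t|u_{t+1}-u_t|^2<\sigma^{-2}.$$

Since $|u_{t+1}-u_t|\le\kappa_t(|v|+C)$, we have $\theta_0\le\sum_t\kappa_t^2$. This proves part 1.

For parts 2 and 3, put $\kappa=\max_t\kappa_t$ and take a sequence of points $(u,v)$ attaining $\theta_0$. Pass to a subsequence on which each $h_i$ is bounded or tends to $\pm\infty$. Call the events of the first kind *live*. Let $N_t$ be the span of the live inputs at time $t$, and let $P$ be the orthogonal projection onto $\sum_tN_t$.

By (3), $\xi_i\cdot u_t/|v|$ is bounded for every live $i$ and every $t$. Along a further subsequence, $Pu_t/|v|$ therefore converges to a vector $p_t$. Since $\phi_i'\to0$ for events that are not live,

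$$\frac{u_{t+1}-u_t}{|v|}\to p_{t+1}-p_t\in N_t,\qquad |p_{t+1}-p_t|\le\kappa,\qquad p_t\perp N_t .$$

By Pythagoras, $\theta_0=|p_T|^2-|p_0|^2\le|p_T|^2$.

We bound $p_T$ by an induction on dimension, in the spirit of the perceptron boundedness theorem [3]. Choose $\beta\ge1$ such that

$$|P_{\operatorname{span}Y}\,p|\le\beta\max_{\xi\in Y}|\xi\cdot p|/|\xi|$$

for every $p$ and every nonempty $Y\subset\mathcal X\setminus\{0\}$. For $d=1$ we can take $\beta=1$. Put $C_0=0$ and $C_r=\beta(2C_{r-1}+1)$.

*Claim.* If $N=\sum_{t_0\le t<t_1}N_t$ has dimension at most $r$, then $|P_Np_{t_1}|\le C_r\kappa$, and $|p_{t_1}-p_t|\le2C_r\kappa$ for $t_0\le t\le t_1$.

The second bound follows from the first, because the increments lie in $N$ and $|P_Np_t|$ is nondecreasing on this interval. The first bound is trivial if $N=0$. Otherwise let $t_*$ be the last time for which $\sum_{t_*\le t<t_1}N_t=N$. The induction hypothesis applies to the interval starting at $t_*+1$, so

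$$|p_{t_1}-p_t|\le(2C_{r-1}+1)\kappa\qquad(t_*\le t<t_1).$$

Every live input $\xi$ at such a time $t$ is orthogonal to $p_t$, and hence $|\xi\cdot p_{t_1}|\le(2C_{r-1}+1)\kappa|\xi|$. These inputs span $N$, so the choice of $\beta$ proves the claim.

Thus $\theta_0\le(C_d\kappa)^2$. Take $C_{\mathcal X}=C_d$, which equals 1 when $d=1$. ∎

### A.2 From Functions to Moments

Suppose Theorem 3.4 fails. Then some $F=\sum_jc_jf_{H_j}$, with all $c_j\ne0$, vanishes on a set of positive measure. In what follows, a subscript $j$ on $U$, $V$ or $z$ refers to the history $H_j$.

**Choosing a Direction.** Call a unit vector $\omega$ *generic* if it is not orthogonal to any nonzero vector in the additive group generated by all the inputs. Almost every $\omega$ is generic. By Fubini, there is a generic $\omega$ such that $F(\tau\omega)=0$ for a set of $\tau>0$ of positive measure.

The map $\tau\mapsto F(\tau\omega)$ is holomorphic for $\operatorname{Re}\tau>0$, because tanh is bounded on every double sector $|\arg(\pm\zeta)|\le\pi/2-\rho$. So it vanishes for all $\tau>0$. Differentiating $k$ times at $\tau=0$ gives

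$$\phi^{(k)}(0)\sum_jc_j\,\mathbb E[V_j(\omega\cdot U_j)^k]=0 .$$

For odd $k$ we have $\phi^{(k)}(0)\ne0$. For even $k$ each expectation is zero, since $(U_j,V_j)$ is an odd function of $(u,v)$. By (3) we may sum the exponential series, and we obtain

$$\sum_jc_j\,\mathbb E\big[V_je^{R\,\omega\cdot U_j}\big]=0\qquad\text{for all }R\in\mathbb R.\tag{5}$$

From now on, every event is represented with $\xi_i\cdot\omega>0$. Define the *displacement* $z=\omega\cdot(U-u)$.

**Expansion Around Saturation.** For each input $\xi$, put $x_\xi=e^{-2\xi\cdot u}$. Then

$$E_i:=e^{-2h_i}=x_{\xi_i}e^{-2\xi_i\cdot\Delta_{t(i)}},\qquad\phi_i=\frac{1-E_i}{1+E_i},\qquad\phi_i'=\frac{4E_i}{(1+E_i)^2}.\tag{6}$$

Treat the $x_\xi$ as independent complex variables. Induction on $t$ in (1) and (6) shows that $\Delta_t$ and $v_t$ are power series in $x$ with coefficients in $\mathbb R[v]$. It also shows that, for real $v$, they converge on the polydisc $\|x\|_\infty\le\rho/\langle v\rangle$ and satisfy there

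$$|\Delta_t|\le C\langle v\rangle\|x\|_\infty,\qquad|v_t-v|\le C.\tag{7}$$

By Cauchy's estimate, the coefficient of a monomial $x^{\mathbf m}$ in $z$ has degree at most $|\mathbf m|$ in $v$. At $x=0$ we have $z=0$ and $V=v+\sum_ia_i$.

For a ring $\mathcal A$, let $\mathcal A((\varepsilon))$ be the ring of formal series $\sum_{\mu\in\mathbb R}b_\mu\varepsilon^\mu$ with $b_\mu\in\mathcal A$ and finitely many nonzero terms below each exponent. It is a field if $\mathcal A$ is. We write $o(1)$ for a series whose exponents are all positive.

Substituting $x_\xi=\varepsilon^{2\xi\cdot\omega}$ makes $\Delta_t$, $V$ and $z$ into series with coefficients in $\mathbb R[v]$. Let $\mathbb E_v$ act on them coefficientwise.

**Lemma A.1.** For every polynomial $Q$ with coefficients in $\mathbb R((\varepsilon))$,

$$\sum_jc_j\,\mathbb E_v[V_jQ(z_j)]=0.\tag{8}$$

*Proof.* Fix one history and let $R\to\infty$. Shifting the Gaussian gives

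$$e^{-R^2/2}\,\mathbb E[Ve^{R\,\omega\cdot U}]=\mathbb E\big[(Ve^{Rz})(R\omega+\tilde u,v)\big],\qquad\tilde u\sim\mathcal N(0,I_d).\tag{9}$$

With $u=R\omega+\tilde u$, the exponent in this integral, including the Gaussian density, is

$$Rz-\frac{|\tilde u|^2}2-\frac{v^2}{2\sigma^2}=-\frac{|\tilde u+\Delta_T|^2}2+\frac{|U|^2-|u|^2}2-\frac{v^2}{2\sigma^2}.$$

By tameness and (3), this is at most $C-\rho(|\tilde u|^2+v^2)$, uniformly in $R$. So the region $\max(|\tilde u|,|v|)>R^{3/4}$ contributes $O(e^{-\rho R^{3/2}})$.

On the remaining region, $\|x\|_\infty\le e^{-\rho R}$ for large $R$. By (7), $|Ve^{Rz}|\le C\langle v\rangle$ on the polydisc of radius $\rho/(R\langle v\rangle)$. Replacing $Ve^{Rz}$ by its Taylor polynomial of degree $N$ in $x$ therefore costs $O_N(e^{-\rho NR})$, with $\rho$ independent of $N$. Each term of that polynomial can then be integrated over the whole space, at a further cost $O_N(e^{-\rho R^{3/2}})$.

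A monomial $x^{\mathbf m}$ equals $e^{-\lambda\cdot u}$, where $\lambda=2\sum_\xi \mathbf m_\xi\xi$. Its expectation over $\tilde u$ is $e^{-R\lambda\cdot\omega+|\lambda|^2/2}$. By genericity, the number $\mu=\lambda\cdot\omega$ determines $\lambda=\lambda(\mu)$. Hence (9) has the asymptotic expansion

$$\sum_\mu e^{-\mu R}\,e^{|\lambda(\mu)|^2/2}\sum_k\frac{R^k}{k!}\,[\varepsilon^\mu]\,\mathbb E_v[Vz^k],$$

where $[\varepsilon^\mu]$ extracts a coefficient and each inner sum is finite. Asymptotic expansions in the functions $R^ke^{-\mu R}$ are unique. So (5) gives (8) for $Q(z)=z^k$, and linearity gives the general case. ∎

The rest of the proof uses only (8). We replace our family of histories by a smallest nonempty subfamily for which (8) holds with the same $c_j$.

### A.3 From Moments to Branches

**Lemma A.2.** There are $\mu>0$, a series $z^0=o(1)$ in $\mathbb R((\varepsilon))$, and real polynomials $p_j$ of degree at most 2, not all constant, such that

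$$z_j=z^0+\varepsilon^\mu Z_j,\qquad Z_j=p_j(v)+o(1).$$

*Proof.* Let $\xi_*$ minimize $\xi\cdot\omega$ among the inputs of the family. It is unique by genericity. Put $\nu=2\xi_*\cdot\omega$. Take a history that uses $\xi_*$, with coefficients $\alpha_1,\dots,\alpha_k$ in order of time. By (1) and (6), the coefficients of $v\varepsilon^\nu$ and $v^2\varepsilon^{2\nu}$ in its displacement are

$$4(\xi_*\cdot\omega)\sum_r\alpha_r\qquad\text{and}\qquad-32(\xi_*\cdot\omega)|\xi_*|^2\sum_{r<r'}\alpha_r\alpha_{r'}.$$

Here the degree bound following (7) shows that only $x_{\xi_*}$ and $x_{\xi_*}^2$, respectively, can contribute. The two coefficients cannot both vanish, because $\sum_r\alpha_r^2>0$.

Let $\mu$ be the least exponent at which some $z_j$ has a nonconstant coefficient. We have shown $\mu\le2\nu$, so every coefficient at this exponent has degree at most 2.

It remains to show that the $z_j$ agree below $\mu$. Suppose they first differ at $\mu'<\mu$, and let $z^1$ be their common part below $\mu'$. Then

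$$\varepsilon^{-\mu'}(z_j-z^1)=\beta_j+o(1),$$

where the $\beta_j$ are real and not all equal. Fix one of these values, $\beta$. Choose a real polynomial $Q_N$ such that $Q_N-1$ vanishes to order $N$ at $\beta$, and $Q_N$ vanishes to order $N$ at the other values. Apply (8) to $Q(z)\,Q_N(\varepsilon^{-\mu'}(z-z^1))$ and let $N\to\infty$. Each coefficient stabilizes, and we obtain (8) for the proper subfamily $\{j:\beta_j=\beta\}$. This contradicts minimality. ∎

Choose an open interval $J$ in the range of a nonconstant $p_j$ that contains no critical value of any $p_j$. The value of a constant polynomial counts as critical. Let $\mathcal O$ be the ring of real-analytic functions of $s\in J$.

Each $p_j$ has at most two analytic inverses $r\in\mathcal O$, meaning solutions of $p_j(r(s))=s$. Since $p_j'(r)$ is a unit of $\mathcal O$, Newton iteration lifts $r$ to a unique series

$$v_b=r(s)+o(1)\in\mathcal O((\varepsilon))\qquad\text{with}\qquad Z_j(v_b)=s.$$

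We call $b=(j,r)$ a *branch*. There is at least one branch, and all branches have the same displacement

$$z:=z^0+\varepsilon^\mu s .$$

For $r\in\mathcal O$ and $\delta=o(1)$, interpret $e^{r+\delta}$ as $e^r\sum_k\delta^k/k!$.

**Lemma A.3.** With a suitable sign for each branch,

$$\sum_{b=(j,r)}\pm\,c_j\,\frac{V_j(v_b)}{(\partial_vz_j)(v_b)}\,e^{q_b}=0,\qquad\text{where }q_b=-\frac{v_b^2}{2\sigma^2}.\tag{10}$$

Every term of this sum is nonzero.

*Proof.* For smooth $\psi$, define $\psi(Z_j)=\sum_k\psi^{(k)}(p_j)(Z_j-p_j)^k/k!$. Any fixed coefficient of $\sum_jc_j\mathbb E_v[V_j\psi(Z_j)]$ is a finite sum of terms $\mathbb E[P(v)\psi^{(k)}(p_j(v))]$, with $P$ a polynomial. It therefore defines a tempered distribution $\Lambda(\psi)$.

Since $\deg p_j\le2$, the same formula defines $\Lambda(s\mapsto e^{\tau s})$ as a holomorphic function of $\tau$ in a strip around the imaginary axis. All its derivatives at 0 vanish by (8). Hence the Fourier transform of $\Lambda$ is zero, and so $\Lambda=0$.

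For $\psi\in C_c^\infty(J)$, the substitution $s=Z_j(v)$ gives, coefficientwise,

$$\mathbb E_v[V_j\psi(Z_j)]=\frac1{\sqrt{2\pi}\,\sigma}\sum_{b=(j,r)}\operatorname{sign}(r')\int_J\psi(s)\,V_j(v_b)\,e^{q_b}\,\partial_sv_b\,ds .$$

To justify this through any given exponent, truncate $V_j$ and $Z_j$ beyond that exponent and let $\varepsilon$ be a small positive number. Restrict $v$ to a compact neighborhood of $p_j^{-1}(\operatorname{supp}\psi)$ inside $p_j^{-1}(J)$. The ordinary change of variables applies there, and we expand both sides in $\varepsilon$.

Now multiply by $c_j$ and sum over $j$. As $\psi$ is arbitrary and $\partial_sv_b=\varepsilon^\mu/(\partial_vz_j)(v_b)$, we obtain (10). No term is zero, because the constant-order coefficient of $V_j(v_b)$ is the nonconstant function $r(s)+\sum_ia_i$. ∎

### A.4 Branches Cannot Cancel

We use the following theorem.

**Theorem (Ax [1, Theorem 3]).** Let $\mathbb F$ be a field of characteristic zero, with a set of derivations whose common kernel is $\mathbb k$. Let $g_1,\dots,g_N\in\mathbb F$ and $e_1,\dots,e_N\in\mathbb F^\times$ satisfy $\partial e_i=e_i\,\partial g_i$ for each of these derivations $\partial$. If the $g_i$ are linearly independent over $\mathbb Q$ modulo $\mathbb k$, then

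$$\operatorname{trdeg}_{\mathbb k}\mathbb k(g_1,\dots,g_N,e_1,\dots,e_N)\ge N+\operatorname{rank}(\partial g_i)_{\partial,i}.$$

**The Differential Field.** From now on $R$ is an indeterminate. Let $\mathcal M$ be the fraction field of $\mathcal O[R]$, and let $\mathbb F=\mathcal M((\varepsilon))$. Give $\mathbb F$ the coefficientwise derivation $\partial_s$ and the derivation

$$\partial_R(m\varepsilon^\mu)=(\partial_Rm-\mu m)\,\varepsilon^\mu,$$

so that $\varepsilon$ behaves like $e^{-R}$. A nonzero rational function of $R$ cannot satisfy $\partial_Rm=\mu m$ with $\mu\ne0$. The common kernel of the two derivations is therefore $\mathbb R$.

Let $\mathcal G$ be the space of elements $g=\gamma R+r+\delta$, with $\gamma\in\mathbb R$, $r\in\mathcal O$, and $\delta=o(1)$ in $\mathcal O((\varepsilon))$. Put $e^g=\varepsilon^{-\gamma}e^{r+\delta}$. This is a homomorphism $\mathcal G\to\mathbb F^\times$, and $\partial e^g=e^g\partial g$ for both derivations.

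**Lemma A.4.** Let $w\in\mathcal G$ satisfy $\partial_sw\ne0$. Let $g_1,\dots,g_N\in\mathcal G$ be linearly independent over $\mathbb Q$ modulo $\mathbb R$, and suppose that they all lie in $\mathbb R(R,w,e^{g_1},\dots,e^{g_N})$. Then $R,w,e^{g_1},\dots,e^{g_N}$ are algebraically independent over $\mathbb R$.

*Proof.* Append $R$, $w$, both or neither to the list, so that it stays independent and spans $R$ and $w$ over $\mathbb Q$ modulo $\mathbb R$. Let $N'$ be the new length. The matrix $(\partial g_i)$ has rank 2, so Ax's theorem gives transcendence degree at least $N'+2$. The field in that theorem lies in the field generated by the $N'+2$ elements $R,w,e^{g_1},\dots,e^{g_{N'}}$. These elements must therefore be algebraically independent. ∎

**Preactivations of a Branch.** On a branch $b$, define

$$h_i=(\xi_i\cdot\omega)R+\xi_i\cdot\Delta_{t(i)}(v_b)\in\mathcal G.$$

Then $e^{-2h_i}$ is the series $E_i$ of (6) evaluated at $v_b$. Unrolling (1) gives

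$$h_i=(\xi_i\cdot\omega)R+\sum_{k\prec i}a_k(\xi_i\cdot\xi_k)\,\phi_k'\Big(v_b+\sum_{l\prec k}a_l\phi_l\Big)\tag{11}$$

and

$$z=A_bv_b+B_b,\qquad A_b=\sum_ka_k(\omega\cdot\xi_k)\phi_k',\qquad B_b=\sum_ka_k(\omega\cdot\xi_k)\phi_k'\sum_{l\prec k}a_l\phi_l .\tag{12}$$

Given any set of branches, let $\Gamma\subset\mathcal G$ be the additive group generated by their preactivations. Choose a $\mathbb Z$-basis $g_1,\dots,g_N$ of $\Gamma$, and put $\mathbb K=\mathbb R(e^{g_1},\dots,e^{g_N})$. This field contains all their $\phi_i$ and $\phi_i'$. Every element of $\Gamma$ has the form $\gamma R+o(1)$, so the basis is independent modulo $\mathbb R$. For a single branch we write $\Gamma_b$ and $\mathbb K_b$.

Suppose that the $e^{g_i}$ are algebraically independent. We can then identify them with the exponentials of the coordinates on $\mathbb C^N$. Elements of $\mathbb K$ become meromorphic functions. Each $h_i$ corresponds to an integer linear form $\ell_i$, with $\phi_i=\tanh\ell_i$ and $\phi_i'=\operatorname{sech}^2\ell_i$. We need two facts about this picture.

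**(F1)** *There is a real-linear map on forms that sends each $\ell_i$ to $\xi_i$.*

Indeed, an integer relation between the $h_i$ holds between their coefficients of $R$, which are the numbers $\xi_i\cdot\omega$. By genericity it then holds between the $\xi_i$. Since $\xi_i\cdot\omega>0$, it also follows that no $\ell_i$ is zero or a negative multiple of another.

**(F2)** *Among any collection of distinct forms $\ell_k$, let $\ell_i$ have greatest Euclidean length. Along the hyperplane $\Pi_i=\{\ell_i=\mathrm i\pi/2\}$, the function $\phi_i$ has a simple pole, $\phi_i'$ has a double pole, and the other $\phi_k,\phi_k'$ have no pole.*

Indeed, another form is either nonconstant on $\Pi_i$ or equals $\gamma\ell_i$ with $0<\gamma<1$. It follows that, for distinct preactivations, the $\phi_i$ are linearly independent. So are the $\phi_i'$, and every nontrivial real combination of them has a double pole along some hyperplane.

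**Lemma A.5.** On each branch, $R$, $v_b$ and the generators of $\mathbb K_b$ are algebraically independent. Distinct events have distinct preactivations, and $A_b\neq0$.

*Proof.* The first statement is Lemma A.4 with $w=v_b$, whose hypothesis holds by (11).

Suppose $h_i=h_k$ for distinct events, chosen so that the later of their two times is as early as possible. By (F1), $\xi_i=\xi_k$. The events therefore lie in different batches, say $k\prec i$. The coefficient of $v_b$ in $h_i-h_k$ gives

$$\sum_{l:\ t(k)\le t(l)<t(i)}a_l(\xi_i\cdot\xi_l)\,\phi_l'=0 .$$

The preactivations in this sum are distinct, by the choice of the pair. The term $l=k$ has coefficient $a_k|\xi_k|^2\ne0$, which contradicts (F2). So the preactivations are distinct, and then (F2) gives $A_b\ne0$. ∎

**Proposition A.6.** Equation (10) is impossible.

*Proof.* Take a smallest nonempty set of branches whose terms in (10) sum to zero. It has at least two elements. Define $\Gamma$, $g_1,\dots,g_N$ and $\mathbb K$ from these branches.

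*Step 1: The branches have the same preactivations.* By (12) and Lemma A.5,

$$v_b=(z-B_b)/A_b.$$

So by (11), each element of $W:=\mathbb Q\Gamma+\mathbb R$ is a polynomial of degree at most 1 in $R,z$ over $\mathbb K$. Each $q_b$ is a quadratic polynomial in $z$ over $\mathbb K$, with leading coefficient $-1/(2\sigma^2A_b^2)$. The factor multiplying $e^{q_b}$ in (10) lies in $\mathbb K(z)$, because the chain rule and $\phi'=1-\phi^2$ express $V$ and $\partial_vz$ as polynomials in $v$ and the $\phi_i$.

The images of the $q_b$ in $\mathcal G/W$ generate a free abelian group. Choose integer combinations $g_{N+1},\dots,g_{N'}$ of the $q_b$ that map to a basis of it. Lemma A.4, with $w=z$, shows that

$$R,\ z,\ e^{g_1},\dots,e^{g_{N'}}$$

are algebraically independent.

Each $e^{q_b}$ is a Laurent monomial in $e^{g_{N+1}},\dots,e^{g_{N'}}$ times an element algebraic over $\mathbb K$. Distinct monomials are linearly independent over the algebraic closure of $\mathbb K(z)$ in $\mathbb F$. So the terms with a given monomial sum to zero on their own, and by minimality only one monomial occurs. This means that

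$$q_b-q_{b'}\in W\qquad\text{for all branches }b,b'\text{ in our set.}\tag{13}$$

Comparing coefficients of $z^2$ gives $A_b=\pm A_{b'}$. By (F2) and Lemma A.5, all these branches have the same set of preactivations. In particular, $\Gamma=\Gamma_b$ and $\mathbb K=\mathbb K_b$ for each of them.

Fix two distinct branches. Write $(H,v)$ and $(H',v')$ for their histories and series, and $A,B,A',B'$ for the quantities in (12). Replacing $(H',v')$ by $(-H',-v')$ negates $A'$ and preserves the preactivations, $z$ and $q_{b'}$. Make this replacement if necessary, so that $A=A'$.

Match the events of $H$ and $H'$ through their preactivations. Matched events have the same input by (F1), and the same coefficient by (F2) and $A=A'$. The two histories can thus differ only in their time orders, $\prec$ and $\prec'$.

*Step 2: $v=v'$.* Put $\delta=v'-v=(B-B')/A\in\mathbb K$. By (13) and (11), there are real numbers $\beta,\beta',\beta_k$ with

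$$2\delta v+\delta^2=\beta+\beta'R+\sum_k\beta_k\phi_k'\Big(v+\sum_{l\prec k}a_l\phi_l\Big).$$

Since $R$ and $v$ are algebraically independent over $\mathbb K$, it follows that

$$2\delta=\sum_k\beta_k\phi_k',\qquad\delta^2=\beta+\sum_k\beta_k\phi_k'\sum_{l\prec k}a_l\phi_l .$$

If $\delta\ne0$, the first equation and (F2) give $\delta^2$ a pole of order 4 along some hyperplane. The second equation allows order at most 3. Hence $\delta=0$, and also $B=B'$.

*Step 3: The orders agree.* Put $n_{kl}=\mathbf 1(l\prec k)-\mathbf 1(l\prec'k)$. Compare coefficients of $v$ in the two expressions (11) for $h_k$. This gives

$$\sum_ln_{kl}\,a_l(\xi_k\cdot\xi_l)\,\phi_l'=0.$$

By (F2), $n_{kl}=0$ unless $\xi_k\perp\xi_l$. Next, the equation $B=B'$ reads

$$\sum_ka_k(\omega\cdot\xi_k)\,\phi_k'D_k=0,\qquad D_k:=\sum_ln_{kl}\,a_l\phi_l .\tag{14}$$

Suppose some $D_k\ne0$, and among such $k$ choose one with $\ell_k$ longest. By (F2), every other term of (14) has at most a simple pole along $\Pi_k$.

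The map in (F1) sends the forms occurring in $D_k$ into $\xi_k^\perp$, so their span does not contain $\ell_k$. Thus $D_k$ is invariant under translation in some direction transverse to $\Pi_k$. Being a nonzero meromorphic function, it has neither a zero nor a pole along $\Pi_k$. The $k$th term of (14) therefore has a double pole that nothing cancels, which is impossible.

So every $D_k$ vanishes, and by (F2) every $n_{kl}$ vanishes. Batches are nonempty, so the order $\prec$ determines the sequence of batches. Hence $H=H'$.

If we made the sign replacement in Step 1, we have now found $H_j=-H_{j'}$. For $j\ne j'$ this is excluded by hypothesis, and for $j=j'$ it is impossible because $H_j$ is nonempty. If we did not, then $j=j'$ and $v_b=v_{b'}$, so the two branches coincide. Both cases are contradictions. ∎

Lemma A.3 and Proposition A.6 contradict each other. This proves Theorem 3.4.

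### A.5 Completing the Proofs

*Proof of Corollary 3.5.* If one history is empty, or if $H'=-H$, then $f_H-f_{H'}$ is a nonzero multiple of the function of one nonempty tame history. Apply Theorem 3.4 with $m=1$. Otherwise apply it with $m=2$. ∎

*Proof of Theorem 3.6.* The logistic loss has $|\chi_t|<1$, so $\kappa_t<\eta|\xi_t|$ whenever $\xi_t\ne0$. Put $\eta_0(\mathcal X)=1/(C_{\mathcal X}\max_{\xi\in\mathcal X}|\xi|)$. By Proposition 3.3, every history that arises is tame, which gives (2).

For statement 1, the training sequences of bounded length form a compact space. By induction and dominated convergence, both $(f_t,\xi_t,y_t)$ and $f_{t+1}$ depend continuously on the sequence. The first of these maps is a quotient map onto its image, since its domain is compact and its image is Hausdorff. By (2), the second map is constant on the fibers of the first. It therefore induces a continuous map on the image.

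For statement 2, inequality (4) shows that appending $\{(\xi,a)\}$ to $H$ preserves tameness for all small $a>0$. The resulting histories are distinct up to sign. By Theorem 3.4, their functions span an infinite-dimensional space, whereas a polynomial formula would confine them to the span of $K_0,\dots,K_p$. ∎

*Proof of Corollary 3.7.* By Corollary 3.5, the finitely many limiting outputs at $\xi$ are distinct for almost every $\xi$. The width-$n$ output converges almost surely to the correct one. Choosing the nearest limiting output therefore succeeds for all large $n$. ∎

*Proof of Corollary 3.8.* By Proposition 3.3, all the histories are tame at some small $\sigma_0$. By Theorem 3.4, there are inputs $\zeta_1,\dots,\zeta_m$ with $\det(f_{H_j}(\zeta_k))\ne0$ at $\sigma=\sigma_0$.

With the histories fixed, $\sigma$ enters each entry only through the Gaussian density of $v$, integrated against a function bounded by $C\langle v\rangle$. The determinant is therefore real-analytic on $(0,\infty)$. It is not identically zero, so its zeros form a discrete set. ∎
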